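\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A short proof of optimal priority lane pricing\\ for linear latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonatomic routing games in which users may pay a fee to cross an edge ahead of those who do not pay. Li, Skopalik, and Uetz showed that, for linear latency functions, marginal cost fees make every equilibrium socially optimal. We prove this with a single inequality: we compare the equilibrium with the optimal flow sent along the priority lanes, and the fee revenue cancels. No uniqueness theorem is needed, and no analysis of which lanes the users choose. The argument also covers concave latency functions. For quadratic latencies, we give a two-edge instance in which no choice of fees yields a price of anarchy of $1$.
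\end{abstract}

\section{Introduction}

An operator who wants to relieve a congested network need not charge everybody. It can sell the right to go first, and leave ordinary access free. Li, Skopalik, and Uetz \cite{LSU} model this by giving each edge of a routing game a paid priority lane and a free regular lane, whose users wait for the priority users. Their main theorem states that, for linear latencies, suitable fees make every equilibrium minimize the total latency.

The background is classical. Selfish route choice can be inefficient, and the loss is measured by the price of anarchy (PoA) \cite{KP}, which can be as large as $4/3$ for linear latencies \cite{RT}. Compulsory marginal cost tolls remove the loss \cite{Pigou,BMW}. The order in which an edge serves its users has been studied as well. Farzad, Olver, and Vetta \cite{FOV} and Bil\`o and Vinci \cite{BV} bound the PoA in priority-based models, and D\'iaz et al.\ \cite{DGKMS} approach the optimum by serving users in batches. In the model of \cite{LSU}, priority is bought, so an equilibrium determines lanes as well as routes.

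The only earlier proof of the main theorem of \cite{LSU} that we know is the original one. It constructs one optimal equilibrium, and then appeals to a uniqueness theorem, valid for arbitrary fees, to handle all the others. Most of the work lies in that second step. The two lanes are merged into one edge, whose cost is multivalued at a threshold. For each equilibrium a single-valued selection is made and a variational inequality is derived. Two such selections are then compared by a case distinction. This raises the question whether one can see directly that an arbitrary equilibrium is optimal.

A standard technique turns out to suffice. Freeze the costs at their equilibrium values, so that no feasible flow is cheaper than the equilibrium itself. This is the variational inequality of Smith \cite{Smith} and Dafermos \cite{Dafermos}. Testing it against an optimal flow is how Roughgarden \cite{Roughgarden} and Correa, Schulz, and Stier-Moses \cite{CSS} bound the PoA. What we add is the choice of test flow for the priority model, together with the cancellation that it produces.

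\medskip
\noindent\textbf{Main Contributions}

\begin{itemize}
\item We reprove \cite[Theorem~3]{LSU} in full, for all multicommodity networks with linear latencies, constant ones included (Theorem~\ref{thm:main}). Optimality of every equilibrium is the one computation~\eqref{eq:main}, which starts from the definitions.
\item That computation does not use optimality of the test flow. Hence, for linear latencies, marginal cost fees computed from \emph{any} feasible flow make every equilibrium at least as good as that flow (Corollary~\ref{cor:any}).
\item Nonlinear latencies are proposed for further study in \cite{LSU}. The same proof gives a PoA of $1$ for continuous, nondecreasing, concave latencies (Theorem~\ref{thm:concave}). With one quadratic edge, this can fail for every choice of fees (Theorem~\ref{thm:quadratic}).
\end{itemize}

All proofs are self-contained. The proof of Theorem~\ref{thm:main} does not depend on the extensions in Section~\ref{sec:nonlinear}.

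\section{The routing model with priority lanes}\label{sec:model}

We use the model of \cite{LSU}. Let $G$ be a finite directed graph with edge set $E$. Commodity $i\in[k]$ has a demand $r_i\ge0$ and a nonempty set $\mathcal P_i$ of source-destination paths, and $\mathcal P$ is the disjoint union of these sets. A feasible flow $f$ assigns amounts $f_P\ge 0$ to the paths, with $\sum_{P\in\mathcal P_i}f_P=r_i$ for all $i$. Its edge flows are $f_e=\sum_{P\ni e}f_P$.

Each edge has a continuous, nonnegative, nondecreasing latency function $\hat\ell_e$. One may think of $\hat\ell_e(z)$ as the delay of the user in position $z$. Let $\ell_e(x)$ be the mean of $\hat\ell_e$ over $[0,x]$, where a mean over a single point is the value at that point. The total latency of $f$ is
\[
C(f)=\sum_{e\in E}f_e\,\ell_e(f_e)=\sum_{e\in E}\int_0^{f_e}\hat\ell_e(z)\,dz ,
\]
and a feasible flow is \emph{optimal} for the instance $(G,r,\ell)$ if it minimizes $C$. Latencies are \emph{linear} if $\hat\ell_e(x)=a_ex+b_e$ with $a_e,b_e\ge0$, so that $\ell_e(x)=\frac12a_ex+b_e$.

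In the extended instance $(G,r,\tilde\ell,\omega)$, edge $e$ has a priority lane $e^V$ with fee $\omega_e\ge0$ and a free regular lane $e^R$. An \emph{extended path} is a path with a choice of lane on each of its edges, and an \emph{extended flow} $\tilde f$ routes the demands along extended paths. Forgetting the lanes gives a feasible flow $f^t$, the \emph{total flow}, with $f^t_e=\tilde f_{e^V}+\tilde f_{e^R}$. We abbreviate $v_e=\tilde f_{e^V}$. Priority users occupy the positions $[0,v_e]$ and regular users the positions $[v_e,f^t_e]$, so the perceived costs of the lanes are
\[
\tilde\ell_{e^V}=\ell_e(v_e)+\omega_e,
\qquad
\tilde\ell_{e^R}=\text{the mean of $\hat\ell_e$ over $[v_e,f_e^t]$}.
\]
The perceived cost of an extended path is the sum over its lanes.

\begin{definition}
Given an extended flow $\tilde f$, let $\lambda_i$ be the least perceived cost of an extended path of commodity $i$. Then $\tilde f$ is an \emph{equilibrium} if, for every $i$, all extended paths used by commodity $i$ have perceived cost $\lambda_i$.
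\end{definition}

The PoA is the supremum, over all equilibria, of $C(f^t)$ divided by the optimal total latency, with $0/0$ read as $1$. Fees do not count towards $C$. The next example, a special case of \cite[Example~1]{LSU}, shows that the fee revenue can differ between equilibria.

\begin{example}
Take one edge with $\hat\ell_e(x)=2x$, demand $1$, and fee $1$. Both lanes have perceived cost $1+v_e$, so every $v_e\in[0,1]$ gives an equilibrium. Together the users bear a latency of $1$ and pay $v_e$ in fees.
\end{example}

The same accounting holds in any network. On edge $e$, the priority users together bear $\int_0^{v_e}\hat\ell_e(z)\,dz+\omega_ev_e$, and the regular users bear $\int_{v_e}^{f^t_e}\hat\ell_e(z)\,dz$. Adding up gives the following.

\begin{observation}\label{obs:total}
The total perceived cost of an extended flow is its total latency plus the fee revenue, that is, $C(f^t)+\sum_{e\in E}\omega_ev_e$.
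\end{observation}

\section{Marginal cost fees are optimal for linear latencies}\label{sec:main}

The idea is that the revenue $\omega_ev_e=\frac12a_ef_e^*v_e$ under marginal cost fees can be read in two ways. It is what $v_e$ users pay for priority, and it is also the extra latency that $f_e^*$ users would incur in a priority lane with load $v_e$.

\begin{theorem}[Li, Skopalik, and Uetz \cite{LSU}]\label{thm:main}
Let $(G,r,\ell)$ have linear latencies, let $f^*$ be an optimal flow, and set $\omega_e=f_e^*\,\ell_e'(f_e^*)=\frac12a_ef_e^*$ for all $e\in E$. Then in $(G,r,\tilde\ell,\omega)$:
\begin{itemize}
\item[(a)] The total flow $f^t$ of every equilibrium is optimal.
\item[(b)] Every equilibrium has $f^t_e=f^*_e$ on all edges with $a_e>0$, and on all edges if the optimal edge flows are unique.
\item[(c)] Sending $f^*$ along the priority lanes is an equilibrium.
\end{itemize}
In particular, the PoA equals $1$.
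\end{theorem}

\begin{proof}
(a) In an equilibrium, every user of commodity $i$ has perceived cost $\lambda_i$, and each path $P\in\mathcal P_i$, taken in the priority lanes, costs at least $\lambda_i$. Weighting these paths by $f_P^*$ and using Observation~\ref{obs:total}, we get
\begin{equation}\label{eq:main}
\begin{aligned}
C(f^t)+\sum_{e}\omega_ev_e=\sum_i r_i\lambda_i
&\le\sum_{e}f_e^*\bigl(\ell_e(v_e)+\omega_e\bigr)\\
&=\sum_{e}f_e^*\bigl(\tfrac12a_ev_e+b_e+\tfrac12a_ef_e^*\bigr)\\
&=C(f^*)+\sum_{e}\omega_ev_e .
\end{aligned}
\end{equation}
Hence $C(f^t)\le C(f^*)$.

(b) If the optimal edge flows are unique, this is (a). In general, the midpoint of $f^t$ and $f^*$ is feasible, and since $C(f^t)=C(f^*)$, its total latency is $C(f^*)-\frac18\sum_e a_e(f_e^t-f_e^*)^2$. As $f^*$ is optimal, every term of the sum is zero.

(c) For this flow, both lanes of $e$ have perceived cost $a_ef_e^*+b_e$, which is $\partial C/\partial f_e$ at $f^*$. If a used path cost more than another path of the same commodity, then moving a little flow from the first to the second would decrease $C$, contradicting optimality.
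\end{proof}

Part (b) is the usual strict convexity argument. Part (c) is the construction of \cite{LSU}. It plays no role in (a) or (b), and is included to show that an equilibrium exists.

The statement in \cite{LSU} speaks of \emph{the} minimum-cost flow and asserts $f_e^t=f_e^*$ on all edges. This is the case of a unique optimum in (b). Without uniqueness, equality can fail on edges with $a_e=0$: on two parallel edges with the same constant latency, the fees are zero and every flow is both optimal and an equilibrium.

Finally, \eqref{eq:main} uses only that $f^*$ is feasible. So fees computed from an approximate optimum inherit its guarantee.

\begin{corollary}\label{cor:any}
Let latencies be linear, let $g$ be any feasible flow, and set $\omega_e=\frac12a_eg_e$ for all $e\in E$. Then every equilibrium satisfies $C(f^t)\le C(g)$.
\end{corollary}

\section{The effects of nonlinear latencies}\label{sec:nonlinear}

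The first line of \eqref{eq:main} holds for all latency functions of Section~\ref{sec:model}, and in the remaining lines an inequality would do. Concavity of $\ell_e$ provides it. Since $\ell_e(x)=\int_0^1\hat\ell_e(sx)\,ds$, the function $\ell_e$ is concave whenever $\hat\ell_e$ is.

\begin{theorem}\label{thm:concave}
Let every $\hat\ell_e$ be continuous, nonnegative, and nondecreasing, and let every $\ell_e$ be concave. Let $f^*$ be optimal and set $\omega_e=\hat\ell_e(f_e^*)-\ell_e(f_e^*)\ge0$. Then an equilibrium exists, and every equilibrium has an optimal total flow.
\end{theorem}

\begin{proof}
If $f_e^*>0$, differentiating $x\ell_e(x)=\int_0^x\hat\ell_e(z)\,dz$ shows that $\omega_e=f_e^*\ell_e'(f_e^*)$. A concave function lies below its tangents, so $\ell_e(v_e)\le\ell_e(f_e^*)+\ell_e'(f_e^*)(v_e-f_e^*)$. Multiplying by $f_e^*$ and rearranging yields
\[
f_e^*\bigl(\ell_e(v_e)+\omega_e\bigr)\le f_e^*\,\ell_e(f_e^*)+\omega_ev_e .
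\]
If $f_e^*=0$, then $\omega_e=0$ and both sides vanish. Summing over $e$ and using the first line of \eqref{eq:main} gives $C(f^t)\le C(f^*)$ for every equilibrium.

For existence, send $f^*$ along the priority lanes. Both lanes of $e$ then cost $\hat\ell_e(f_e^*)$, which is $\partial C/\partial f_e$ at $f^*$, so the proof of Theorem~\ref{thm:main}(c) applies.
\end{proof}

The concavity assumption cannot simply be dropped, even if the fees may be chosen freely.

\begin{theorem}\label{thm:quadratic}
Consider two parallel edges with $\hat\ell_1(x)=3x^2$ and $\hat\ell_2(x)=3$, and demand $4/3$. Any fees that admit an equilibrium with optimal total flow also admit an equilibrium whose total latency is $32/27$ times the optimum.
\end{theorem}

\begin{proof}
Here $\ell_1(x)=x^2$. A flow of $x$ on edge $1$ gives total latency $x^3+3(\frac43-x)$, which has its unique minimum, of value $2$, at $x=1$.

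Suppose that an equilibrium has this total flow. Edge $2$ is used and its cheaper lane costs $3$, so the least perceived cost is $3$. The regular lane of edge $1$ costs the mean of $3z^2$ over $[v_1,1]$, which is $1+v_1+v_1^2$. This must be at least $3$, so $v_1=1$. The priority lane of edge $1$ is therefore used, and its cost $1+\omega_1$ equals $3$. Thus $\omega_1=2$.

Now send the whole demand along the regular lane of edge $1$. This lane costs $16/9$, the empty priority lane costs $2$, and both lanes of edge $2$ cost at least $3$. So this is also an equilibrium, and its total latency is $64/27$.
\end{proof}

\section{Conclusion}

For linear latencies, marginal cost priority fees are optimal because the same revenue term appears on both sides of the equilibrium inequality. One therefore never has to find out who buys priority. For concave latencies the comparison still goes the right way, whereas a quadratic edge can sustain an inefficient equilibrium in which nobody pays. A natural next question is how large the PoA can be, under the best fees, for polynomial latencies of a given degree.

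\end{document}
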